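# On Iterated Configuration Enclosures: Universality, Arithmetic, and Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial averaging maps a facet matrix to its minimal configuration enclosure. This paper determines what happens when the procedure is applied repeatedly to its own output. In every dimension $d\ge3$, the resulting Minkowski classes approximate all compact convex sets in the limit if and only if the initial polytopes are not Cartesian products and stay bounded when any one inequality is dropped. In this case, the generated normals are exactly the directions defined over a subfield of $\mathbb R$, and the error after $k$ rounds is $\exp(-\Theta((d-1)^{2k}))$. For an arbitrary facet matrix, we compute the limit set of the normals and show that the iteration either stops after one round or never stops.

**Keywords:** Polytopes, Minkowski Classes, Convex Approximation

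## 1 Introduction

Polytopes with prescribed facet normals are closed under intersection, but usually not under Minkowski addition. Configuration-constrained polytopes are closed under addition, but usually not under intersection. Houska, Müller, and Villanueva [1] connect the two families by combinatorial averaging. This procedure adds to a facet matrix $A$ the fewest rows for which a single Minkowski class contains every nonempty polytope $\{x\mid Ax\le b\}$.

The enlarged matrix describes new polytopes, and these need not belong to the class just constructed. Indeed, a minimal enclosure can fail to be monotypic [1, Rem. 3]. One can therefore average again, obtaining matrices $A=A_0,A_1,A_2,\ldots$ and an increasing sequence of Minkowski classes.

This raises a question. In [1], accuracy is supplied by the input, whose normals are chosen for a given tolerance. Can averaging create the accuracy by itself, starting from a fixed coarse matrix? If so, which matrices work, which normals appear, and how many rounds are needed? This paper answers these questions in every dimension.

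### 1.1 Background and Related Work

The normals added by averaging are the rays of the chamber complex of $A$ [2]. The fixed points of the iteration are the normal sets of the monotypic polytopes of McMullen, Schneider, and Shephard [3]; see also Bui [4].

The closest earlier work concerns a finite planar point set to which one repeatedly adds the crossings of connecting segments. Eppstein [5] listed the stable sets. Klein and Kutz [6] proved that a non-terminating process becomes dense in some region, and Grüne and Kamali [7] identified that region. In our terms, this is the case $d=3$ with all normals in an open half-space, which never occurs for a facet matrix.

For crossings of entire lines in the plane, density was proved in [8] and doubly exponential growth in [9]. The connection between such constructions and fields goes back to Möbius and von Staudt [10]. That theory does not apply directly here, because averaging offers no operation that prolongs a segment.

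### 1.2 Contributions and Scope

Theorem 1 characterizes the matrices whose iterates become universal and gives the exact order of convergence. It rests on Theorem 2, which extends the planar density results to all dimensions and to configurations not confined to a half-space. Theorem 2 also identifies the individual rays generated inside the limit region. Theorem 3 gives the limit set for every facet matrix.

The results are structural. Their constants depend on $A$, and we do not propose the iteration as an efficient way of computing templates.

### 1.3 Notation

As in [1], $\mathbb A(n,d)$ consists of the $n\times d$ matrices whose rows generate distinct rays and positively span $\mathbb R^d$. We write $\mathbb P(A,b)=\{x\mid Ax\le b\}$, and $\mathfrak P(A,b)$ for the associated configuration-constrained class.

A *configuration* is a set $\Omega$ of rays in a $d$-dimensional real vector space $V$. We write $x\in\Omega$ if the nonzero vector $x$ generates one of these rays, and we rescale generators when convenient. A facet matrix is identified with the configuration of its rows. We use the following terms.

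- An *$\Omega$-cone* is a cone generated by finitely many elements of $\Omega$.
- An *arc* is a cone generated by two linearly independent elements. It is *dense* if the elements lying on it are dense in it.
- A *flat* is a subspace spanned by elements.
- $\Omega$ is *decomposable* if $\Omega\subseteq V_1\cup V_2$ for some splitting $V=V_1\oplus V_2$ with $V_1,V_2\ne0$.

Finite configurations are regarded as configurations in their span.

## 2 Facet Normals

This section expresses combinatorial averaging in terms of the normals alone.

### 2.1 The Enclosure Operator

For a finite configuration $A$, let $E(A)\supseteq A$ be the set of rays that are intersections of $A$-cones. Put
$$A_k=E^k(A),\qquad A_\infty=\bigcup_{k\ge0}A_k .$$
The operator $E$ is monotone and acts separately on direct summands. It is the identity in dimensions one and two.

Every intersection of $A$-cones is generated by elements of $E(A)$. Indeed, by Carathéodory's theorem it is a union of intersections of simplicial $A$-cones, and each extreme ray of such an intersection is an intersection of faces. Consequently, $\Omega=A_\infty$ is *stable*: finite intersections of $\Omega$-cones are $\Omega$-cones.

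**Lemma 1.** *For $A\in\mathbb A(n,d)$, combinatorial averaging [1, Alg. 1] returns $E(A)$. Moreover, $A$ is monotypic if and only if $E(A)=A$.*

*Proof.* By the proof of [1, Thm. 2], the normal fan of the average is the common refinement of the normal fans of all nonempty polytopes $\mathbb P(A,b)$. Their normal cones are $A$-cones. Conversely, $\operatorname{cone}(S)$ is the normal cone at the origin if $b$ equals $0$ on $S$ and $1$ elsewhere. Hence the rays of the refinement are exactly $E(A)$.

If $A$ is monotypic, the average has one summand, so $E(A)=A$. Conversely, a simplicial fan has no proper refinement without new rays. Thus $E(A)=A$ forces all summands to have the same fan. ∎

### 2.2 The Movable Cone

New normals are confined to the cone
$$R(A)=\bigcap_{a\in A}\operatorname{cone}(A\setminus a).$$
It is known as the movable cone in toric geometry, and it corresponds to the planar region of [7]. Note that $R(A)=V$ if and only if every open linear half-space contains at least two elements of $A$. We call $A$ *thick* if $R(A)$ has nonempty interior.

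**Lemma 2.** *Let $A$ be finite.*

*(a) We have $A_\infty\setminus a\subseteq\operatorname{cone}(A\setminus a)$ for all $a\in A$. In particular, $A_\infty\subseteq A\cup R(A)$.*

*(b) $A$ fails to be thick if and only if some hyperplane has at most one element of $A$ strictly on each side.*

*Proof.* (a) If $x\notin\operatorname{cone}(A\setminus a)$, every $A$-cone containing $x$ contains $a$. Hence $E(A)\setminus a\subseteq\operatorname{cone}(A\setminus a)$, and the claim follows by induction.

(b) Such a hyperplane contains $R(A)$. Suppose there is none. Fix generators, and let $g_a$ be the orthogonal projection of the $a$-th unit vector of $\mathbb R^A$ onto the space of linear dependencies of $A$. The linear relations among the $g_a$ are the value vectors of linear functionals on $A$. Hence no $g_a$ vanishes and no two are positively proportional. For each $a$,
$$x:=\sum_{c\in A}\|g_c\|\,c=\sum_{c\in A\setminus a}\Big(\|g_c\|-\frac{\langle g_c,g_a\rangle}{\|g_a\|}\Big)c .$$
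The coefficients on the right are positive, and $A\setminus a$ spans $V$. Thus $x$ is interior to $R(A)$. ∎

### 2.3 Mixed Circuits

A *mixed circuit* is a minimally dependent set, partitioned into nonempty parts $I,J$ whose generators can be scaled so that $\sum I=\sum J$. A positively homogeneous function $\beta$, possibly vector-valued, *respects* a linear relation among generators if its values satisfy the same relation.

**Lemma 3.** *Let $\beta$ respect all mixed circuits of $\Omega$ and vanish on a basis $U\subseteq\Omega$ of $V$.*

*(a) If $\beta(e)\ne0$, then $-e\in\operatorname{cone}(U)$.*

*(b) Suppose that, for each $u\in U$, some $q_u\in\Omega$ has a negative $u$-coordinate and at least one positive coordinate. Then $\beta=0$.*

*Proof.* If $e\notin U$ has a positive coordinate, its expansion in $U$ is a mixed circuit. This proves (a), and shows in (b) that $\beta(q_u)=0$. If $\beta(e)\ne0$, applying (a) to the basis $(U\setminus u)\cup\{q_u\}$ shows that the $u$-coordinate of $-e$ is nonpositive. It is also nonnegative by (a). Since this holds for all $u$, we get $e=0$, which is impossible. ∎

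## 3 Iterated Configuration Enclosures

Let $A\in\mathbb A(n,d)$. For $k\ge1$, scale the rows of $A_k$ as in [1, Alg. 1], so that $\mathfrak P(A_k,\mathbf 1)$ contains every nonempty $\mathbb P(A_{k-1},b)$. Let $n_k$ be the number of rows of $A_k$. The worst-case error of [1, Sec. 4.5] is
$$\gamma_k=\sup_{\mathbb Y}\ \inf_{\mathbb X\in\mathfrak P(A_k,\mathbf 1)}\frac{d_{\mathrm H}(\mathbb X,\mathbb Y)}{\operatorname{diam}(\mathbb Y)},$$
where $\mathbb Y$ ranges over the compact convex sets of positive diameter. The main result is the following.

**Theorem 1.** *Let $d\ge3$ and $A\in\mathbb A(n,d)$. Then $\gamma_k\to0$ if and only if $A$ is indecomposable and every open linear half-space contains at least two of its rows. In this case:*

*(a) In suitable linear coordinates, $A_\infty$ consists exactly of the rays through $\mathbb F^d\setminus\{0\}$, for a subfield $\mathbb F\subseteq\mathbb R$.*

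*(b) Both $\log(1/\gamma_k)$ and $\log n_k$ are $\Theta((d-1)^{2k})$. Thus, the number of rounds needed to obtain an $\epsilon$-dense Minkowski class is*
$$\frac{\log\log(1/\epsilon)}{2\log(d-1)}+O_A(1).$$

The proof is completed in Section 5.3.

### 3.1 Outline of the Main Technical Idea

We use induction on the dimension. Its natural setting is the class of all thick configurations, which contains one exceptional family.

**Definition 1.** A *wheel* in dimension $d\ge3$ consists of a basis $p_1,\ldots,p_d$ and the vectors $q_i=p_{i+1}-\mu_ip_i$, where $\mu_i>0$ and indices are taken modulo $d$.

**Theorem 2.** *Let $A$ be a finite, thick, indecomposable configuration of dimension $d\ge3$ that is not a wheel. There are linear coordinates and a subfield $\mathbb F\subseteq\mathbb R$ such that every ray of $A_\infty$ has a generator in $\mathbb F^d$, and every nonzero vector of $\mathbb F^d\cap\operatorname{int}R(A)$ belongs to $A_\infty$.*

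To prove density, we project along a flat and ask whether crossings in the quotient lift to crossings in $V$. If all of them did, the flat would be a direct summand. A crossing that fails to lift lets density pass to a flat of higher dimension. The field then arises from a symmetry argument, which shows that the one-way perspectivities available to us lose no points. Finally, an incidence bound and a sum–product argument give the rate.

### 3.2 Wheels

The underlying matroids of these configurations are Tutte's wheels and whirls [11]. For $d=3$, they include the exceptional six-point set of [5].

**Proposition 1.** *A wheel $A$ satisfies $R(A)\subseteq\operatorname{cone}(p_1,\ldots,p_d)$ and $E(A)=A$.*

*Proof.* Only $q_i$ has a negative $i$-th coordinate, which gives the inclusion. By Lemma 2(a), it remains to show that an $A$-cone $C$ containing a vector $x\ge0$ with $x_i>0$ contains $p_i$.

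Write $x=\sum_j(\alpha_jp_j+\nu_jq_j)$ with nonnegative coefficients, using only generators of $C$. Then
$$x_j=\alpha_j+\nu_{j-1}-\mu_j\nu_j .$$
If $p_i\notin C$, then $\alpha_i=0$ and $\nu_{i-1}>0$, so $q_{i-1}\in C$ and $p_{i-1}\notin C$. Continuing around the cycle gives $\alpha_j=0$ and $\nu_{j-1}\ge\mu_j\nu_j>0$ for all $j$, with strict inequality for $j=i$. Hence $\mu=\prod_j\mu_j<1$. But $(1-\mu)p_i$ is a positive combination of the $q_j$, all of which lie in $C$. This is a contradiction. ∎

## 4 Density of the Generated Normals

Throughout this section, $A$ is finite, thick, and indecomposable, $d\ge3$, and $\Omega=A_\infty$.

### 4.1 Defects

**Definition 2.** Let $W$ be a flat. A vector $w\in W$ is a *defect* of $W$ if $w=\sum I-\sum J$ for suitable generators of disjoint nonempty sets $I,J\subseteq\Omega\setminus W$ whose union is minimally dependent modulo $W$. If $\dim W\ge2$, an element of $\Omega\cap W$ is *inner* for $W$ if all its coordinates are positive in some basis $S\subseteq\Omega$ of $W$.

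**Lemma 4.** *Suppose that $a$ is inner for $W$ and that $W$ has a defect $w\notin\mathbb Ra$. Then there are distinct $c,c'\in\Omega\setminus W$ with $c-c'\in W$, and there is a dense arc.*

*Proof.* Put $y=\sum J$. For a basis $U\subseteq\Omega$ of $W$, let $w_U^+$ be the coordinatewise positive part of $w$ in that basis. Minimal dependence gives
$$\operatorname{cone}(I,U)\cap\operatorname{cone}(J,U)=\operatorname{cone}(y+w_U^+,U).$$
Hence $y+w_U^+\in\Omega$.

Scale the basis $S=\{s_j\}$ so that $a=\sum s_j$, and write $w=\sum w_js_j$. For $U=(S\setminus s_i)\cup\{a\}$, we have
$$w_U^+=w_i^+a+\sum_j(w_j-w_i)^+s_j .$$
Let $M_1>M_2$ be the two largest distinct values among the $w_j$, and put $t=M_1-M_2$. Let $F=\{s_j\mid w_j=M_1\}$, $f=\sum F$, and $g=a-f$. Then $z=y+M_1^+a$ and $z'=y+M_2^+a+tf$ belong to $\Omega$.

Write $(\xi,\eta)$ for the point $z+\xi f+\eta a$. In this affine plane, the half-line from $x\in\Omega$ in direction $f$ is the trace of $\operatorname{cone}(x,F)$. The half-line in direction $g$ is the trace of $\operatorname{cone}(x,S\setminus F)$. We can therefore cross either with a half-line in direction $a$. Starting from $z$ and $z'$, this gives $(t,0)\in\Omega$, which proves the first claim.

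Suppose that $(\xi,\eta),(\xi+\tau,\eta)\in\Omega$ with $\tau>0$. Crossing directions $a$ and $g$ gives $(\xi,\eta+\tau)$. Crossing directions $a$ and $f$ then gives $(\xi+\tau,\eta+\tau)$. The diagonals of this square give its center, and the half-line from the center in direction $a$ gives the midpoint of its top side.

Thus, a horizontal row of spacing $\tau$ produces a row of spacing $\tau/2$ that lies $\tau$ higher. Starting with $(0,0)$ and $(t,0)$, all these rows stay below height $2t$. Stacking two squares of side $t$ gives $(0,2t),(t,2t)\in\Omega$. Projecting the rows in direction $a$ onto the segment between these points yields a dense arc. ∎

The next two lemmas use the following property, which is established in Section 4.4:
$$\text{every flat }W\text{ with }0\ne W\ne V\text{ has a nonzero defect.}\tag{D}$$

### 4.2 Propagation of Density

**Lemma 5.** *If (D) holds and there is a dense arc, then $\Omega$ is dense in $R(A)$.*

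*Proof.* As in the planar argument of [6], we intersect thin wedges. Let $W$ be a flat, and let $O\subseteq W$ be a nonempty relatively open cone in which $\Omega\cap W$ is dense. We claim:

$(*)$ If $c,c'\in\Omega$, if $p-c,\,p-c'\in O$, and if $p,c,c'$ are linearly independent, then $p$ is a limit of elements of $\Omega\cap(W+\mathbb Rc)$.

To see this, take bases $U,U'\subseteq\Omega$ of $W$ whose cones contain $p-c$ and $p-c'$, respectively, and shrink to the rays through these vectors. The $\Omega$-cone $\operatorname{cone}(c,U)\cap\operatorname{cone}(c',U')$ contains $p$ and shrinks to
$$\operatorname{cone}(c,p-c)\cap\operatorname{cone}(c',p-c')=\mathbb R_+p .$$

Suppose $2\le\dim W<d$. Every element of $\Omega\cap O$ is inner for $W$. Hence (D) and Lemma 4 give distinct $c,c'\in\Omega\setminus W$ with $c-c'\in W$. Now $(*)$ applies on
$$\big((c+O)\cap(c'+O)\big)\setminus\operatorname{span}(c,c'),$$
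which is a nonempty relatively open subset of $c+W$. We can therefore replace $W$ by $W+\mathbb Rc$. Starting from the dense arc, we eventually reach $W=V$. Thus, the interior $D$ of the closure of $\Omega$ is nonempty.

For $O=D$, the hypotheses of $(*)$ are open in $p$, so they imply $p\in D$. If $u,v\in D$ are independent, choosing generic $c,c'\in\Omega$ near $u$ gives $u+v\in D$. Hence $\overline D$ is a convex cone with interior $D$. By Lemma 2(a), it lies in $R(A)$.

Suppose $\overline D\ne R(A)$. Then $\partial D$ meets $\operatorname{int}R(A)$. Almost every point of $\partial D$ has a unique supporting hyperplane [12, Sec. 2.2], and a two-dimensional subspace meeting $D$ meets $\partial D$ in at most two rays. As $d\ge3$, we can choose $p\in\partial D\cap\operatorname{int}R(A)$ with a unique supporting hyperplane, lying in no plane that is spanned by two elements of $A$ and meets $D$.

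The open half-space beyond this hyperplane meets $R(A)$, so it contains two elements $c,c'$ of $A$. After scaling them down, uniqueness of the hyperplane gives $p-c,p-c'\in D$. By the choice of $p$, the vectors $p,c,c'$ are independent. Then $p\in D$, a contradiction. ∎

### 4.3 Absence of Dense Arcs

**Lemma 6.** *If (D) holds and there is no dense arc, then $A$ is a wheel.*

*Proof.* By Lemma 4,
$$\text{if }a\text{ is inner for }W,\text{ then all defects of }W\text{ lie in }\mathbb Ra.\tag{1}$$

*Step 1: $\Omega$ is finite.* By (1) and (D), a proper flat has at most one inner element up to sign. Therefore, simplicial $\Omega$-cones of dimension less than $d$ contain finitely many elements, and a pointed two-dimensional cone contains at most three.

Let $S\subseteq A$ be a basis whose cone has an interior element $a\in\Omega$. Only finitely many elements $z$ lie on the boundaries of the cones $\operatorname{cone}(a,S\setminus s)$, $s\in S$. If an element $c$ is interior to one of these cones, the arc from $c$ to $s$ leaves it at such a $z$. Thus $c$ lies in one of finitely many pointed cones $\operatorname{span}(s,z)\cap\operatorname{cone}(S)$. Since finitely many cones $\operatorname{cone}(S)$ cover $\Omega$, it is finite.

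Call $(a;S)$ an *elementary relation* if $S\subseteq\Omega$ is independent, $|S|\ge2$, the element $a$ lies in the relative interior of $\operatorname{cone}(S)$, and $\Omega\cap\operatorname{cone}(S)=S\cup\{a\}$. We call $a$ its *parent* and the elements of $S$ its *children*.

*Step 2: Every elementary relation satisfies $\Omega\cap\operatorname{span}(S)\subseteq S\cup\{\pm a\}$.* Put $W=\operatorname{span}(S)$. If $t\in\Omega\cap W$ is any other element, the arc from $a$ to $t$ leaves $\operatorname{cone}(S)$ at some $s\in S$. Call such an $s$ *marked*. It is inner for $W_s=\operatorname{span}(a,s)$.

If $W\ne V$, then $W$ has a nonzero defect in $\mathbb Ra$. This is also a defect of each $W_s$. By (1), no $s$ is marked, as required.

The case $W=V$ cannot occur. If distinct $s,s'$ were marked, we could write $s'=a+t'$ with $t'\in\Omega$. Then $a=s'-t'$ would be a defect of $W_s$, contrary to (1). Hence there are two unmarked elements $s,s'$. They are the only elements outside the hyperplane $\operatorname{span}(a,S\setminus\{s,s'\})$, and they lie on opposite sides of it. This contradicts thickness.

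*Step 3: No element is a child in two elementary relations.* Let $(a;S)\ne(b;S')$ share a child $s$. Scale generators so that $a=s+p$ and $b=s+q$, with $p$ and $q$ in the relative interiors of $\operatorname{cone}(S\setminus s)$ and $\operatorname{cone}(S'\setminus s)$.

Suppose $b\notin W=\operatorname{span}(S)$. Carathéodory's theorem modulo $W$ gives a defect $b-v$ of $W$ with $v\in\operatorname{cone}(S'\setminus W)$. By (1), it is a multiple of $a$. Its $s$-coordinate in the basis $S'$ is nonzero, so $a$ lies in $\operatorname{span}(S')$ but not in $\operatorname{span}(S'\setminus s)$. Step 2 gives $a\in\{s,\pm b\}$, which is impossible.

By symmetry and Step 2, either $a$ and $b$ are parallel, or $b\in S$ and $a\in S'$. In both cases we use the following consequence of stability: an $\Omega$-cone meeting the relative interior of $\operatorname{cone}(S\setminus s)$ contains $S\setminus s$.

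If $b=\lambda a$, we may assume $\lambda\le1$ by symmetry. Then $p=(1-\lambda)a+q$, so
$$S\setminus s\subseteq\operatorname{cone}(a,S'\setminus s)\subseteq\operatorname{span}(S').$$
Step 2 gives $S\subseteq S'$. As $b\in\operatorname{span}(S)$, the two relations coincide, a contradiction.

If $b\in S$ and $a\in S'$, the identity $b+p=a+q$ gives $S\setminus s\subseteq\operatorname{cone}(S'\setminus s)$. Hence $b\in\operatorname{cone}(S'\setminus s)$, again a contradiction.

*Step 4: A function $\beta$ respecting the elementary relations respects all mixed circuits.* We show that $\beta$ is linear on the elements of each simplicial $\Omega$-cone $\operatorname{cone}(S)$, by induction on their number. Subtract a linear function so that $\beta$ vanishes on $S$. If the cone has just one further element, that element forms an elementary relation with its support, and we are done.

Otherwise, take any two further elements $a,a'$, and let $\theta$ be maximal with $a'-\theta a\in\operatorname{cone}(S)$. Then $a'$ lies in a simplicial cone $\operatorname{cone}(a,S\setminus s)$ with fewer elements, and $\beta(a')=\theta\beta(a)$. Likewise, $\beta(a)=\theta'\beta(a')$. Since $a,a'$ are not proportional, $\theta\theta'<1$, so both values vanish.

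For a mixed circuit, $\operatorname{cone}(I)\cap\operatorname{cone}(J)$ is a ray and hence an element of $\Omega$. Evaluating $\beta$ there proves the claim.

*Step 5: Counting.* Let $N=\{a\in\Omega\mid a\in\operatorname{cone}(\Omega\setminus a)\}$, and call the other elements *leaves*. The $\Omega$-cone $R(\Omega)\supseteq R(A)$ is generated by $N$, so $N$ spans $V$.

Leaves are never parents, whereas every $a\in N$ is one. Indeed, among the simplicial $\Omega$-cones containing $a$ other than as a generator, choose one with the fewest elements. The subdivision used in Step 4 shows that it gives an elementary relation.

Suppose that a relation $a=\sum S$ has two leaves $s,s'$ among its children. Put $\beta(s)=1$, $\beta(s')=-1$, and $\beta=0$ elsewhere. By Steps 3 and 4, $\beta$ respects all mixed circuits. Extend $(S\setminus\{s,s'\})\cup\{a\}$ to a basis using elements of $N$. By Lemma 3(a), all coordinates of $s$ and $s'$ are nonpositive. But the $a$-coordinate of $s+s'$ is $1$.

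Thus, every relation has at most one leaf, and so has a child in $N$. There are at least $|N|$ relations, and no child is used twice. It follows that the elementary relations are exactly
$$p^+=\mu_p\,p+q_p,\qquad p\in N,\tag{2}$$
where $p\mapsto p^+$ is a permutation of $N$ without fixed points, $\mu_p>0$, and the $q_p$ are distinct leaves.

*Step 6: Identification.* If $N$ is dependent, choose $p\in N$ and a basis $U\subseteq N\setminus p$ containing $p^+$. Put $\beta(p)=1$ and $\beta=0$ on $N\setminus p$, and extend $\beta$ to the leaves so that it respects (2). Then $\beta(q_p)\ne0$. Lemma 3(a) gives $-p,-q_p\in\operatorname{cone}(U)$, hence $-p^+\in\operatorname{cone}(U)$. This is impossible, so $N$ is a basis.

There is no leaf besides the $q_p$, since a nonzero function supported on it would contradict Lemma 3(b). The cycles of the permutation span complementary summands, so there is only one cycle. Thus $\Omega$ is a wheel.

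Finally, $A$ contains each $q_i$, as no other element has a negative $i$-th coordinate. It also contains each $p_i$, since otherwise the hyperplane $x_i=0$ would contradict Lemma 2(b). Hence $A=\Omega$. ∎

### 4.4 Induction on the Dimension

**Proposition 2.** *Either $A$ is a wheel, or $\Omega$ is dense in $R(A)$.*

*Proof.* Assume the statement in dimensions $3,\ldots,d-1$. By Lemmas 5 and 6, it suffices to prove (D). Suppose that all defects of a flat $0\ne W\ne V$ vanish. Let $\pi:V\to V/W$ be the projection, and put $\Omega'=\pi(\Omega\setminus W)$.

The configuration $\Omega'$ is stable. Indeed, if $U\subseteq\Omega$ is a basis of $W$, then
$$\bigcap_j\operatorname{cone}(\pi S_j)=\pi\Big(\bigcap_j\operatorname{cone}(S_j,U)\Big),$$
as one sees by adding a large multiple of $\sum U$ to any lift.

Each vector $x\in\Omega'$ has a unique lift $\ell(x)\in\Omega$, because the difference of two distinct lifts would be a nonzero defect. Since all defects vanish, $\ell$ respects mixed circuits. Uniqueness also shows that $A'=\pi(A\setminus W)$ satisfies $R(A')\supseteq\pi(R(A))$. Hence $A'$ is thick.

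Each indecomposable summand $B$ of $A'$ is therefore thick in its span, and so has dimension at least two. We claim that $B_\infty\subseteq\Omega'$ contains a basis of this span satisfying the hypothesis of Lemma 3(b). This is immediate if $B$ is a wheel or if $B_\infty$ is dense in an open cone. By induction, only the two-dimensional case remains.

In that case, choose independent $p_1,p_2\in B\cap R(B)$ with no element of $B$ between them. Since $p_1\in\operatorname{cone}(B\setminus p_1)$, some other element has a positive first coordinate. Its second coordinate must be negative. Exchanging the indices completes the proof of the claim.

Lemma 3(b) now shows that $\ell$ agrees with a linear map on each summand. Consequently, $A\setminus W$ lies in a linear complement of $W$. This contradicts indecomposability. ∎

## 5 Arithmetic of the Generated Normals

This section passes from density to an exact description, and then to the order of convergence.

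### 5.1 Proof of Theorem 2

By Proposition 2, $\Omega=A_\infty$ is dense in $D=\operatorname{int}R(A)$. Every arc in $D$ is dense, because it is crossed transversally by small $(d-1)$-dimensional $\Omega$-cones near each of its points.

In this proof, the scaling of generators matters. For independent vectors $x,y\in\Omega$, define
$$T(x,y)=\{t>0\mid x+ty\in\Omega\}.$$
A *move* replaces $y$ by a vector $y'\in\Omega\cap(y+\operatorname{cone}(J))$, where $J\subseteq\Omega$ and the vectors of $J$, together with $x$ and $y$, are independent. Moves of $x$ are defined in the same way. Since
$$\operatorname{cone}(x+ty,J)\cap\operatorname{cone}(x,y')=\mathbb R_+(x+ty'),$$
and similarly for $x$, a move can only enlarge $T$. Call an independent pair *good* if its members lie in the relative interiors of two arcs in $D$ with different spans.

*Step 1: Any independent pair can be moved to positive multiples of any good pair.* Let $\rho$ be an arc in $D$ whose span contains neither $x$ nor $y$. Choose $p$ in its relative interior and outside $\operatorname{span}(x,y)$. Choose a hyperplane $H$ through $y$ and $p$ that contains neither $x$ nor $\rho$.

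For small $\tau>0$, we have $p-\tau y\in D$. Near this point, choose $d-2$ vectors $J$ that form a basis of $H$ together with $y$, and such that $p$ lies in the relative interior of $\operatorname{cone}(y,J)$. Perturb $J$ into $\Omega$. The transversal crossing with $\rho$ persists, so one move takes $y$ into the relative interior of $\rho$. A second move, with $J$ consisting of an endpoint of $\rho$, reaches any prescribed element there, up to scaling.

Use this twice to place $x$ and $y$ on auxiliary arcs in general position. In the target pair, one member lies outside the span of the other member's arc. Move to that member first, and then to the other.

*Step 2: Every sequence of moves starting from a good pair preserves $T$.* By Step 1, a sequence starting at $(x,y)$ can be continued to $(\lambda y,\mu x)$ for some $\lambda,\mu>0$. With $\iota(t)=\lambda/(\mu t)$, this gives
$$T(x,y)\subseteq T(\lambda y,\mu x)=\iota(T(x,y)).$$
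Since $\iota$ is an involution, equality holds, and hence it holds at every intermediate stage. In particular, the sets $T$ of any two good pairs are positive multiples of each other.

*Step 3: The field.* Choose a basis $e_1,\ldots,e_d\in\Omega\cap D$ all of whose pairs are good. Such bases are dense in $D^d$. For distinct $i,j,l$ and $t\in T(e_j,e_l)$, both $(e_i,e_j)$ and $(e_i,te_l)$ move to $(e_i,e_j+te_l)$. Therefore
$$T(e_i,e_l)=t\,T(e_i,e_j).\tag{3}$$
Thus $T(e_i,e_j)$ is invariant under the ratios of elements of $T(e_j,e_l)$, which are also the ratios of its own elements. It is consequently a coset of a multiplicative group $G$, and $G$ is the same for all good pairs.

Scale the basis so that $T(e_1,e_j)=G$ for $j\ge2$. By (3), $T(e_i,e_j)=G$ for all $i\ne j$. Adding one term at a time and using Step 2, we find that $\Omega$ contains every nonzero vector with coordinates in $G\cup\{0\}$.

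Let $s,t\in G$. The pair $(e_1,e_2)$ moves to $(e_1+se_3,e_2+te_3)$, so the sum of these two vectors lies in $\Omega$. Hence $s+t\in T(e_1+e_2,e_3)=G$. If $s<t$, the crossing of arcs
$$(e_1+te_2)+(t-s)e_3=(e_1+se_2)+(t-s)(e_2+e_3)$$
gives $t-s\in T(e_1+te_2,e_3)=G$. Therefore $\mathbb F=G\cup\{0\}\cup(-G)$ is a field.

*Step 4: The generated rays.* Let $C\subseteq D$ be the open positive orthant of this basis. We have shown that $\mathbb F^d\cap C\subseteq\Omega$. Independent $u,v\in\mathbb F^d\cap C$ form a good pair with $1\in T(u,v)$, so $T(u,v)=G$.

Let $x\in\Omega$, and let $J$ consist of $d-2$ vectors of $\mathbb F^d\cap C$ that are independent together with $x$. The relative interior of $\operatorname{cone}(x,J)$ meets $C$. It is therefore crossed transversally by an arc with endpoints $u,v\in\mathbb F^d\cap C$. The crossing is $u+tv$ with $t\in G$, so the hyperplane $\operatorname{span}(x,J)$ is defined over $\mathbb F$. As $J$ varies, these hyperplanes intersect in $\mathbb Rx$. Hence this line is defined over $\mathbb F$.

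Finally, every nonzero point of $D$ lies in the open orthant of some basis $e_1',\ldots,e_d'$ as in Step 3. The vectors $e'_i$ and their sum belong to $\Omega$. After a common rescaling, the $e_i'$ thus form a basis of $\mathbb F^d$. Applying Step 3 to this basis shows that all nonzero vectors of $\mathbb F^d\cap D$ belong to $\Omega$. ∎

### 5.2 Covering Radius

Let $\delta_k$ be the largest distance from a unit vector to the set of unit generators of $A_k$.

**Proposition 3.** *If $d\ge3$ and $A_\infty$ contains all rational rays, then there is $c>0$ such that $\delta_k\le\exp(-c(d-1)^{2k})$ for all large $k$.*

*Proof.* Put $m=d-1$. For a finite set $L$ of lines through the origin, let $L^*$ consist of the normals of the hyperplanes spanned by members of $L$. Regarding each line as two rays, we have $L^{**}\subseteq E(L)$.

*Step 1: Many lines of controlled height.* Beck's theorem [13] provides $\theta,\kappa\in(0,1)$, depending only on $m$, with the following property. If no hyperplane contains more than $\theta N$ of $N$ given points in real projective $m$-space, then these points span at least $\kappa N^m$ hyperplanes.

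Choose a set $L_0$ of rational lines in general position with $\theta|L_0|\ge m$ and $\kappa|L_0|\ge\max\{2,1/\theta\}$. Put $L_{j+1}=L_j^*$. If $L_j$ satisfies Beck's hypothesis and $|L_j|\ge|L_0|$, then $|L_{j+1}|\ge\kappa|L_j|^m\ge|L_0|$.

A spanned hyperplane containing a given vector $v\ne0$ is spanned by $v$ and $m-1$ members of $L_j$. Hence $v^\perp$ contains at most $|L_j|^{m-1}\le\theta|L_{j+1}|$ members of $L_{j+1}$, and the hypothesis persists. Since $\kappa|L_{j+1}|\ge(\kappa|L_j|)^m$, we obtain
$$|L_j|\ge2^{m^j}.$$
Let $L_0$ have integer generators of norm at most $h$, where $h\ge2$. By Hadamard's inequality, $L_j$ has integer generators of norm at most $h^{m^j}$.

*Step 2: From lines to numbers.* Some $A_{k_0}$ contains $L_0$ and all nonzero vectors of $\{-1,0,1\}^d$. Call a number $t$ *available* in round $k$ if $\pm(e_1+te_2)\in A_k$. The von Staudt constructions [10] use a bounded number of joins and intersections to extract a coordinate ratio, perform an arithmetic operation, or assemble a line from its coordinates. After round $k_0$, each of these tasks therefore takes $O(1)$ rounds, for all inputs simultaneously.

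Let $X_0$ be the set of coordinate ratios in $[-1,1]$ of the lines in $L_{2k}$. It is available in round $k+O(1)$, and it is $\eta$-separated for $\eta=h^{-2m^{2k}}$. Moreover, $d|X_0|^m\ge|L_{2k}|$. Thus $|X_0|\ge\eta^{-\alpha}$ for large $k$, with $\alpha>0$ independent of $k$.

*Step 3: From many numbers to a net.* We use the ratio-set dichotomy of sum–product theory [14], in the form used by Guth, Katz, and Zahl [15]. Suppose that $X_i\subseteq[-2^i,2^i]$ is $\eta^{i+1}$-separated and has $|X_0|^{2^i}$ elements. Put
$$Q=\Big\{\frac{x_1-x_2}{x_3-x_4}\ \Big|\ x_1,\ldots,x_4\in X_i,\ x_3\ne x_4\Big\},$$
and consider the numbers $q/2$ and $(q+1)/2$ for $q\in Q\cap[0,1]$.

If one of them, say $\xi$, is farther than $\eta$ from $Q$, put $X_{i+1}=X_i+\xi X_i$. Distinct pairs from $X_i$ then give sums at least $\eta^{i+2}$ apart, so our assumptions hold for $i+1$. Comparing cardinality with separation gives
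$$\eta^{-\alpha2^i}\le2^{i+2}\eta^{-i-1},$$
hence $\alpha2^i\le2i+3$. This case therefore occurs only a bounded number of times.

Otherwise, all these numbers lie within $\eta$ of $Q\cap[0,1]$, because $0,1\in Q$. The covering radius $r$ of $Q\cap[0,1]$ in $[0,1]$ then satisfies $r\le r/2+\eta$.

Thus, a $2\eta$-net of $[0,1]$ is available in round $k+O(1)$. Using these numbers and their negatives as coordinates gives $\delta_{k+O(1)}=O(\eta)$. ∎

### 5.3 Proof of Theorem 1

We first record the elementary bounds
$$\delta_k^2/8\ \le\ \gamma_k\ \le\ 2\delta_{k-1},\tag{4}$$
where the upper bound requires $\delta_{k-1}\le1$. Use unit normals throughout.

For the lower bound, let $\mathbb P(A_k,b)$ be at Hausdorff distance $r<1$ from the unit ball. All offsets are at least $1-r$. Some unit vector $u$ satisfies $a^\top u\le1-\delta_k^2/2$ for all $a\in A_k$. The polytope therefore contains $(1-r)u/(1-\delta_k^2/2)$, whose norm is at most $1+r$. Hence $r\ge\delta_k^2/4$.

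For the upper bound, let $\operatorname{diam}(\mathbb Y)=1$, and let $\mathbb X$ be the circumscribed polytope with normals $A_{k-1}$. For $x\in\mathbb X\setminus\mathbb Y$, write $x=y+ru$, where $y$ is the nearest point of $\mathbb Y$ and $\|u\|=1$. Choose a normal $a$ within $\delta_{k-1}$ of $u$. Then
$$r/2\le a^\top(x-y)\le\max_{y'\in\mathbb Y}a^\top(y'-y)\le\delta_{k-1}.$$

If $A$ is decomposable, $A_\infty$ lies in two proper subspaces. If $R(A)\ne\mathbb R^d$, Lemma 2(a) shows that $A_\infty$ is not dense. In both cases, (4) bounds $\gamma_k$ away from zero.

Conversely, let $A$ be indecomposable with $R(A)=\mathbb R^d$. It is not a wheel by Proposition 1, so Theorem 2 gives (a). A linear change of coordinates alters $\delta_k$ by a bounded factor. Hence Proposition 3 and (4) give $\log(1/\gamma_k)\ge c(d-1)^{2k}$ for some $c>0$ and all large $k$.

Comparing areas of spherical caps gives $\delta_k\ge c_d\,n_k^{-1/(d-1)}$, so (4) yields $\log(1/\gamma_k)=O(\log n_k)$. Finally, the bound $n_{k+1}\le2n_k^{(d-1)^2}$ from [1, Sec. 4.4] gives $\log n_k=O((d-1)^{2k})$. Together, these estimates prove (b). ∎

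## 6 Applications of Iterated Enclosures

### 6.1 Limit Sets and Monotypic Enclosures

Suppose that a finite indecomposable configuration $A$ of dimension at least three is not thick. By Lemma 2(b) and indecomposability, there is a hyperplane $H$ with exactly one element on each side. Scale these elements $s,t$ so that $a=s+t\in H$. Indecomposability also gives $a\ne0$. We *fold* $A$ by replacing it with
$$A'=(A\cap H)\cup\{a\},$$
which spans $H$.

Repeated folding and splitting into summands reduces any $A$ to a list of configurations that we call its *cores*. Each core either has dimension at most two, or is thick and indecomposable.

**Theorem 3.** *Let $A\in\mathbb A(n,d)$, and let $B^1,\ldots,B^r$ be those cores of dimension at least three that are not wheels. Then*
$$\overline{A_\infty}=E(A)\cup R(B^1)\cup\cdots\cup R(B^r).\tag{5}$$
*In particular, either the minimal configuration enclosure of $A$ is monotypic, or $A$ has no monotypic configuration enclosure at all.*

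*Proof.* For a core, (5) follows from Lemma 2(a), Propositions 1 and 2, and the fact that $E$ is the identity in dimension at most two. The formula passes to direct sums. It remains to treat a fold.

Put $C=\operatorname{cone}(A\cap H)$. By Lemma 2(a), both $A_\infty\setminus\{s,t\}$ and $A'_\infty\setminus a$ lie in $C$. The traces of the $A$-cones on $H$ are exactly the $A'$-cones. Since $C$ is itself an $A$-cone, a ray in $C$ belongs to $E(A)$ if and only if it belongs to $E(A')$. In particular, the fold of $E(A)$ is $E(A')$, and induction gives
$$A_k=\{s,t\}\cup(A'_k\cap C),\qquad k\ge1.$$
Intersecting with the closed cone $C$ removes at most one isolated ray, namely $a$. Thus (5) passes from $A'$ to $A$.

If $r=0$, then $A_2=A_1$, so $A_1$ is monotypic by Lemma 1. If $r>0$, then $A_\infty$ is infinite. A monotypic enclosure would contain the rays of $A$ and hence, by monotonicity of $E$, all of $A_\infty$. This is impossible. ∎

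**Example 1 (Three kinds of limit).** The first three examples of [1] behave differently under iteration.

- The five-row matrix of [1, Ex. 1] folds twice to $\{\pm e_3\}$. Its iteration stops after one round.
- The cut cube $\{\pm e_1,\pm e_2,\pm e_3,\mathbf 1\}$ of [1, Ex. 2] is indecomposable and has $R(A)=\mathbb R_+^3$. With seven rows, it is not a wheel. Its new normals fill the positive orthant densely and appear nowhere else. It has no monotypic enclosure, and its iterates do not become universal.
- The dodecahedron of [1, Ex. 3] satisfies the conditions of Theorem 1. Its twelve normals generate classes with error $\exp(-\Theta(4^k))$.

### 6.2 Generating Convex Sets by Sums and Intersections

Theorem 1 yields a result of Stone–Weierstrass type that can be stated without reference to configurations. For a full-dimensional polytope $\mathbb P\subseteq\mathbb R^d$, let $\langle\mathbb P\rangle$ be the smallest family containing $\mathbb P$ that is closed under translations, positive scalings, Minkowski sums, and nonempty finite intersections.

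**Corollary 1.** *For $d\ge3$, the family $\langle\mathbb P\rangle$ is dense in the nonempty compact convex sets if and only if $\mathbb P$ is not a direct sum of lower-dimensional polytopes and remains bounded after deletion of any one facet inequality.*

*Proof.* Let $A$ be the minimal facet matrix of $\mathbb P$. Dilating $\mathbb P$ about a relative interior point of a facet eventually covers any compact subset of the corresponding half-space. Hence every nonempty $\mathbb P(A,b)$ is an intersection of homothets of $\mathbb P$, one for each facet.

The family therefore contains the Minkowski average with facet matrix $A_1$. By induction, it contains every nonempty $\mathbb P(A_k,b)$. These polytopes are together closed under all four operations, so they constitute $\langle\mathbb P\rangle$. The claim follows from Theorem 1 and its proof, where the unit ball witnesses every failure of density. ∎

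**Example 2 (Symmetric polytopes).** For a centrally symmetric polytope, the first condition implies the second. Indeed, if an open half-space contains only one normal $a$, all normals other than $\pm a$ lie in its boundary, and the polytope is a prism. Thus, every centrally symmetric polytope of dimension at least three that is not a direct sum generates a dense family.

For the regular octahedron $\{x\mid\|x\|_1\le1\}$, all generated normals are rational, so $\mathbb F=\mathbb Q$. Its family consists exactly of the nonempty polytopes $\mathbb P(B,b)$ with a rational matrix $B$ and arbitrary real offsets $b$.

## 7 Conclusion

Combinatorial averaging can produce universal Minkowski classes from one fixed facet matrix. In dimensions $d\ge3$, the only obstructions are a product structure and an inequality that is indispensable for boundedness. In their absence, the iteration reaches every direction over a subfield of $\mathbb R$ and converges with order $(d-1)^2$. In general, its limit set consists of the first enclosure and finitely many explicit polyhedral cones.

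Two finer questions remain open here. One is how the constants in Theorem 1 depend on the initial matrix. The other is which rays on the boundary of $R(A)$ are generated when $R(A)\ne\mathbb R^d$.
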